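\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spn}{\operatorname{span}}

\title{Termination and stagnation of the Anderson acceleration with finite history on linear problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Anderson acceleration with a history of any length $m$ on a real linear system, singular or not, in exact arithmetic. Assume that each mixing parameter is nonzero and avoids at most $2m+3$ values determined by the preceding steps; for $m=\infty$ no nonzero value is excluded. Then, for every starting point, GMRES and an index $\kappa$ derived from it decide what happens. If $\kappa\le m$, the method either reaches a solution or its predicted residual stays at a nonzero vector forever. If $\kappa>m$, it neither terminates nor stagnates. This extends the characterization of Potra and Engler from infinite history and invertible matrices to all histories and all square matrices. For an invertible matrix with minimal polynomial of degree $d$, we show that such mixing parameters give termination from almost every starting point if and only if $m\ge d$ and the matrix is not skew-symmetric. The threshold $m\ge d$ also holds for a constant parameter $\beta$, for almost every matrix and for every invertible symmetric matrix of which $-1/\beta$ is not an eigenvalue.
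\end{abstract}

\section{Introduction}
The method of Anderson \cite{And} forms the affine combination of the last $m+1$ iterates that has the smallest combined residual, and then moves along that residual by a step $\beta_n$, the mixing parameter. Its behavior on an invertible linear system is known when $m=\infty$. Walker and Ni \cite{WN} related it to GMRES \cite{SS} for $\beta_n\equiv1$. Potra and Engler \cite{PE} proved that, for arbitrary nonzero parameters, it reaches the solution if the GMRES residual norms decrease strictly, and stagnates forever otherwise. Related equivalences have since been obtained for alternating, truncated Gram--Schmidt and sketched variants \cite{LP,TXHSX,BD}. For finite $m$, the results of \cite{TK,GLZ,LZ,QLD} concern the convergence of the method, and its rate, on contractions. De Sterck, He and Krzysik \cite{DHK} derived polynomial recurrences for finite $m$, gave an example of temporary stagnation, and pointed out the lack of results on stagnation without contractivity. Stagnation is also among the topics of the thesis \cite{Sm}.

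In this paper we remove the assumptions of infinite history and invertibility from the theorem of \cite{PE}. Our main result, Theorem~\ref{t:main}, holds for every square matrix, right-hand side and starting point. For finite $m$ it requires each $\beta_n$ to avoid at most $2m+3$ nonzero values, and examples show that some exclusion is necessary. Both alternatives of \cite{PE} survive when an index $\kappa$ of the problem is at most $m$. When $\kappa>m$ a third one occurs: any $m+1$ consecutive residuals are linearly independent, so the method never terminates, and it never stagnates. In this third case we do not decide whether the iterates converge in the limit, which can depend on the parameters. We then determine from the matrix alone which alternative is typical. Among invertible matrices, only the skew-symmetric ones make GMRES stagnate before convergence on a set of starting points of positive measure. Finally we treat a constant parameter $\beta$, assuming that $I+\beta A$ is invertible, where $A$ is the matrix of the system. We obtain the exact history length needed for termination from almost every starting point, for almost every matrix and for a class that contains all invertible symmetric matrices.

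\section{GMRES and Anderson mixing with finite history}
Let $A$ be a real $N\times N$ matrix and $b\in\R^N$, and consider
\begin{equation}\label{sys}
Ax+b=0 .
\end{equation}
We use the Euclidean norm and write $Q(v)=v^TAv$. For a nonempty affine subspace $H$, let $D(H)=H-H$ be its space of directions and $\pi(H)$ its point of least norm. A point $s\in H$ equals $\pi(H)$ if and only if
\begin{equation}\label{foot}
s^Tv=\|s\|^2\quad\mbox{for all }v\in H .
\end{equation}
If an affine subspace $F\subset H$ contains $\pi(H)$, then $\pi(F)=\pi(H)$. If $0\notin H$, then affinely independent points of $H$ are linearly independent.

\medskip
\noindent{\it Anderson mixing.} Let $x_0$, a history length $m\in\{1,2,\ldots,\infty\}$, and nonzero numbers $\beta_0,\beta_1,\ldots$ be given. For $n=0,1,\ldots$, put $\ell_n=\max\{0,n-m\}$, choose $\bar x_{n+1}\in\aff\{x_{\ell_n},\ldots,x_n\}$ minimizing $\|Ax+b\|$, and set
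\[
x_{n+1}=\bar x_{n+1}+\beta_n(A\bar x_{n+1}+b).
\]

Let $r_n=Ax_n+b$ be the residual and $s_n=A\bar x_{n+1}+b$ the \emph{predicted residual}. As in \cite{DHK,GLZ}, the method can be written in terms of these vectors alone:
\begin{equation}\label{rec}
H_n=\aff\{r_{\ell_n},\ldots,r_n\},\qquad s_n=\pi(H_n),\qquad r_{n+1}=s_n+\beta_nAs_n .
\end{equation}
If $A$ is singular, $\bar x_{n+1}$ need not be unique, but (\ref{rec}) does not depend on the choice. We call $r_{\ell_n},\ldots,r_n$ the \emph{window} at step $n$. The method \emph{terminates} if some $r_n$ vanishes. Since $\|s_n\|\le\|r_n\|$, this happens if and only if some $s_n$ vanishes, and then all later residuals vanish.

Let $\cK_n=\spn\{r_0,Ar_0,\ldots,A^{n-1}r_0\}$, with $\cK_0=\{0\}$. The grade of $r_0$ is $\nu=\max_n\dim\cK_n$. The GMRES residuals are $g_n=\pi(r_0+A\cK_n)$; for GMRES on singular systems see \cite{BW}.

\begin{definition}
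The stagnation index of GMRES and the index of the problem are
\[
\eta=\min\{n\ge0: g_{n+1}=g_n\},\qquad \kappa=\dim A\cK_{\eta+1}.
\]
\end{definition}

Neither number depends on $m$ or on the mixing parameters. The next proposition adapts the arguments of \cite{WN,PE} to arbitrary $A$. It shows in particular that, for invertible $A$, $\kappa$ is the index $\kappa_A$ of \cite{PE}.

\begin{proposition}\label{p:g}
\begin{enumerate}
\item[a)] For $n\le\eta$ we have $A\cK_{n+1}=A\cK_n+\spn\{Ag_n\}$. Moreover $Q(g_\eta)=0$, $\kappa\in\{\eta,\eta+1\}$, and $\dim A\cK_n=n$ for $n\le\kappa$.
\item[b)] If $g_\eta=0$, then $\kappa=\eta=\nu$. If $g_\eta\ne0$ and $A$ is invertible, then $\kappa=\eta+1<\nu$.
\item[c)] For any nonzero parameters and $n\le\min\{m,\kappa\}$ we have $H_n=r_0+A\cK_n$ and $s_n=g_n$. If also $n<\kappa$, then $As_n\notin D(H_n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
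The first identity in a) is clear for $n=0$. For $1\le n\le\eta$ we have $g_n\neq g_{n-1}$, so $g_n\notin r_0+A\cK_{n-1}$. Hence $g_n=r_0+\sum_{i=1}^nc_iA^ir_0$ with $c_n\ne0$, which gives the identity. Since $g_\eta=g_{\eta+1}$ is orthogonal to $A\cK_{\eta+1}$, we get $Q(g_\eta)=0$. The dimension of $A\cK_n$ grows by at most one at each step, and it does grow whenever $g_n$ changes. This proves a).

If $g_\eta=0$, then $\kappa=\eta$ by a). Also $r_0\in A\cK_\eta$, so $\cK_{\eta+1}=A\cK_\eta$ has dimension $\eta$, and $\nu=\eta$. Now let $A$ be invertible. Then $A\cK_\nu=\cK_\nu$, so $g_n=0$ for $n\ge\nu$. If $g_\eta\neq0$, it follows from $g_{\eta+1}=g_\eta$ that $\eta+1<\nu$, and hence $\kappa=\dim\cK_{\eta+1}=\eta+1$.

Part c) is clear for $H_0$ and $s_0$. If $H_n=r_0+A\cK_n$ and $n<\min\{m,\kappa\}$, then $n\le\eta$, and (\ref{rec}) and a) give
\[
H_{n+1}=H_n+\spn\{Ag_n\}=r_0+A\cK_{n+1}.
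\]
For $n<\kappa$ we have $A\cK_{n+1}\ne A\cK_n$, so $Ag_n\notin A\cK_n$.
\end{proof}

\section{Convergence analysis for finite history}
After step $m$ the spaces $H_n$ are in general no longer shifted Krylov spaces, and $\|s_n\|$ need not decrease. Linear independence of the window is not enough to carry an induction, because it says nothing about the effect of discarding the oldest residual. We use a stronger property. Put $F_{i,n}=\aff\{r_i,\ldots,r_n\}$.

\begin{definition}
The window at step $n$ is \emph{strict} if
\[
\pi(F_{i,n})\ne\pi(F_{i+1,n})\quad\mbox{for }\ell_n\le i<n .
\]
Step $n$ is \emph{regular} if its window is strict and $As_n\notin D(H_n)$.
\end{definition}

Thus a window is strict if the least squares minimum increases each time the oldest remaining residual is removed. In a strict window $r_i\notin F_{i+1,n}$, so its points are affinely independent. At a regular step $s_n\ne0$, so they are linearly independent.

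\begin{proposition}\label{p:pencil}
Let $F$ be a nonempty affine subspace, $z=\pi(F)$, and $P$ the orthogonal projection onto $D(F)^\perp$. Let $s,a$ be vectors such that $P(s-z)$ and $Pa$ are linearly independent. Put $F(t)=\aff(F,s+ta)$ and $\sigma(t)=\pi(F(t))$. Then $\sigma$ is continuous on $\R$, and the following hold.
\begin{enumerate}
\item[a)] If $\pi(\aff(F,u))\ne z$, then $\pi(\aff(F(t),u))=\sigma(t)$ for at most two values of $t$.
\item[b)] If $A\sigma(0)\notin D(F(0))$, then $A\sigma(t)\in D(F(t))$ for at most three values of $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
The vector $e(t)=P(s-z)+tPa$ never vanishes, and $D(F(t))=D(F)\oplus\spn\{e(t)\}$. Both $z$ and $e(t)$ are orthogonal to $D(F)$, so
\begin{equation}\label{sigma}
\sigma(t)=z-\frac{z^Te(t)}{\|e(t)\|^2}\,e(t).
\end{equation}
This proves continuity.

For a), put $w=u-z$. The hypothesis says that $z^Tw\ne0$. If $\pi(\aff(F(t),u))=\sigma(t)$, then $\sigma(t)^Tw=0$, which by (\ref{sigma}) means
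\begin{equation}\label{quad}
(z^Tw)\,\|e(t)\|^2=(z^Te(t))\,(w^Te(t)).
\end{equation}
The left side is a polynomial of degree exactly two without real zeros. The right side is a product of two real polynomials of degree at most one. These cannot be identical, so (\ref{quad}) has at most two solutions.

For b), note that $A\sigma(t)\in D(F(t))$ if and only if $PA\sigma(t)$ is a multiple of $e(t)$. This holds if and only if all $2\times2$ minors of the matrix with columns $\|e(t)\|^2PA\sigma(t)$ and $e(t)$ vanish. By (\ref{sigma}) the minors are polynomials of degree at most three, and one of them is nonzero at $t=0$.
\end{proof}

\begin{proposition}\label{p:step}
Let $m<\infty$, fix $\beta_0,\ldots,\beta_{n-1}$, and suppose that step $n$ is regular.
\begin{enumerate}
\item[a)] The window at step $n+1$ is strict for all but at most $2m$ values of $\beta_n$.
\item[b)] If $n\ge m$, then $As_{n+1}\notin D(H_{n+1})$ for all but at most three values of $\beta_n$.
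\item[c)] If $n\ge m$, then $s_{n+1}\ne s_n$ for every $\beta_n\ne0$, and $s_{n+1}\to s_n$ as $\beta_n\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $s=s_n$, $a=As_n$, $t=\beta_n$ and $\ell=\ell_n$, so that $r_{n+1}=s+ta$. Let $F=F_{i+1,n}$ with $\ell\le i<n$, and let $z=\pi(F)$. Strictness gives $s\notin F_{\ell+1,n}$, and so $s-z\notin D(F)$. Moreover
\[
a\notin D(H_n)\supset D(F)+\spn\{s-z\}.
\]
Hence Proposition~\ref{p:pencil} applies to each such $F$, with $F(t)=F_{i+1,n+1}$.

For a) we must have $\pi(F_{i,n+1})\ne\pi(F_{i+1,n+1})$ for $\ell_{n+1}\le i\le n$. These are at most $m$ conditions. If $i<n$, take $u=r_i$. Then $\pi(\aff(F,u))\neq z$ by strictness at step $n$, and Proposition~\ref{p:pencil}a) excludes at most two values of $t$. If $i=n$, failure of the condition implies
\[
(s+ta)^T(s+ta-r_n)=0 .
\]
This quadratic equation has leading coefficient $\|a\|^2\ne0$, so it also excludes at most two values.

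Now let $n\ge m$ and $F=F_{\ell+1,n}$. Then $F(t)=H_{n+1}$ and $\sigma(t)=s_{n+1}$. Since $F$ has codimension one in $H_n$ and $s\in H_n\setminus F$, we have $F(0)=H_n$ and $\sigma(0)=s$. Proposition~\ref{p:pencil} gives b) and the limit in c). Finally, if $s_{n+1}=s$, then $s\in H_{n+1}\setminus F$, so $H_{n+1}=\aff(F,s)=H_n$. This gives $ta\in D(H_n)$, and therefore $t=0$.
\end{proof}

\medskip
We can now state our main result.

\begin{theorem}\label{t:main}
Let $A$ be any real $N\times N$ matrix, let $b,x_0\in\R^N$, and let $1\le m\le\infty$. There are sets $E_n\subset\R\setminus\{0\}$, depending on these data and on $\beta_0,\ldots,\beta_{n-1}$, with the following properties. They are empty if $m=\infty$, and have at most $2m+3$ elements otherwise. For every sequence of nonzero mixing parameters with $\beta_n\notin E_n$ for all $n$, the Anderson acceleration behaves as follows.

\smallskip
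(i) If $\kappa\le m$ and $g_\eta=0$, then
\[
s_n=g_n\quad\mbox{for all }n,\qquad r_n=0\quad\mbox{for }n>\nu .
\]
In this case all $E_n$ are empty.

\smallskip
(ii) If $\kappa\le m$ and $g_\eta\ne0$, then
\[
s_n=g_{\min\{n,\eta\}},\qquad r_{n+1}=(I+\beta_nA)g_{\min\{n,\eta\}}\quad\mbox{for all }n,
\]
and $\|r_n\|\ge\|g_\eta\|>0$ for all $n$. In this case each $E_n$ has at most one element. If $A$ is invertible, it suffices that consecutive parameters be distinct.

\smallskip
(iii) If $\kappa>m$, then $s_n=g_n$ for $n\le m$. Any $m+1$ consecutive residuals are linearly independent, and
\[
s_n\ne0,\qquad s_{n+1}\ne s_n\qquad\mbox{for all }n .
\]
Thus the method neither terminates nor stagnates.
\end{theorem}

\begin{proof}
In case (i), Proposition~\ref{p:g} gives $\kappa=\eta=\nu$ and $s_n=g_n$ for $n\le\nu$. Hence $s_\nu=0$, and all later residuals vanish.

In case (ii), we have $s_n=g_n$ for $n\le\eta$. Put $g=g_\eta$ and
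\[
\Pi=\{v: g^Tv=\|g\|^2\}.
\]
The residuals $r_0,\ldots,r_\eta$ lie in $\Pi$ by (\ref{foot}). The line $\{g+tAg\}$ lies in $\Pi$ because $Q(g)=0$. Suppose that $s_\eta=\cdots=s_n=g$. Then $r_0,\ldots,r_{n+1}\in\Pi$, so $s_{n+1}=g$ if and only if $g\in H_{n+1}$. Let $E_n$ be the set of nonzero $\beta_n$ for which this fails, and let $E_n$ be empty for $n<\eta$. There are three possibilities.

If $n<m$, then $g\in H_n\subset H_{n+1}$, and $E_n$ is empty. This covers $m=\infty$.

If $n\ge m$ and $n>\eta$, then $H_{n+1}$ contains $g+\beta_{n-1}Ag$ and $g+\beta_nAg$. Hence $E_n\subset\{\beta_{n-1}\}$.

The remaining possibility is $n=\eta=\kappa=m$, which requires a singular $A$. Then $Ag\in A\cK_m=D(H_m)$. If $g\in F_{1,m}$, then $E_n$ is empty. Otherwise $F_{1,m}$ is a hyperplane of $H_m$, and $g+tAg\in H_m$ belongs to it for at most one $t$. For every other value of $\beta_m=t$ we have $H_{m+1}=H_m\ni g$.

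This proves the formulas in (ii), and $\|r_n\|\ge\|s_n\|\ge\|g\|$.

In case (iii), $m$ is finite, and we show by induction that all steps are regular. For $n\le m$, Proposition~\ref{p:g}c) gives $s_n=g_n$ and $As_n\notin D(H_n)$. In particular step $0$ is regular. If step $n$ is regular, let $E_n$ be the set of nonzero $\beta_n$ for which step $n+1$ is not. By Proposition~\ref{p:step}, $E_n$ has at most $2m$ elements if $n<m$, and at most $2m+3$ elements if $n\ge m$. Hence all steps are regular, so all windows are linearly independent and $s_n\ne0$. The inequality $s_{n+1}\ne s_n$ follows from $m\le\eta$ when $n<m$, and from Proposition~\ref{p:step}c) when $n\ge m$.
\end{proof}

\medskip
For $m=\infty$ and invertible $A$, case (iii) is absent, and (i) and (ii) are the two alternatives of \cite{PE}. We call the sequences of Theorem~\ref{t:main} \emph{admissible}. Every sequence of parameters becomes admissible after an arbitrarily small perturbation. The conditions defining $E_n$ are semialgebraic in $\beta_0,\ldots,\beta_n$, and hence measurable. By Fubini's theorem, independent random parameters with atomless distributions are admissible with probability one.

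The exclusions cannot be dropped in (ii) or in (iii). For (ii), we adapt an example from \cite{DHK}. Take $A=\operatorname{diag}(1,-1)$, $r_0=(1,1)^T$, $m=2$ and $\beta_n\equiv\frac12$. Then $\eta=0$ and $\kappa=1$, but
\[
r_1=r_2=r_3=(\tfrac32,\tfrac12)^T,\qquad r_4=(\tfrac94,\tfrac14)^T,\qquad r_5=(\tfrac9{20},\tfrac9{20})^T .
\]
Thus $H_5=\R^2$ and $r_6=0$. The repeated parameter lets the method forget the point at which it stagnated.

For (iii), take $A=\operatorname{diag}(\lambda_1,\ldots,\lambda_N)$ with distinct positive entries, $r_0=(1,\ldots,1)^T$, and $m<N$. Since $Q(g_\eta)=0$ forces $g_\eta=0$, we have $\kappa=N$. Use each value $-1/\lambda_i$ for $m+1$ consecutive steps. The $i$th run removes the $i$th coordinate from the whole window for good, so $r_{N(m+1)}=0$.

Theorem~\ref{t:main} also tells us exactly when convergence is guaranteed for arbitrary nonzero parameters.

\begin{corollary}\label{c:all}
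For any $A,b,x_0$ and $1\le m\le\infty$, the following are equivalent.
\begin{enumerate}
\item[a)] $\kappa\le m$ and $g_\eta=0$.
\item[b)] The method terminates for every sequence of nonzero parameters.
\item[c)] $\inf_n\|r_n\|=0$ for every sequence of nonzero parameters.
\item[d)] The method terminates for some admissible sequence.
\end{enumerate}
\end{corollary}

\begin{proof}
The theorem gives a)$\Leftrightarrow$d) and a)$\Rightarrow$b)$\Rightarrow$c). It also shows that c) fails in case (ii). In case (iii), Proposition~\ref{p:step}c) allows us to choose admissible parameters successively so that
\[
\|s_{n+1}-s_n\|\le2^{m-n-2}\|s_m\|\qquad\mbox{for }n\ge m .
\]
Then $\|r_n\|\ge\|s_n\|\ge\frac12\|s_m\|>0$ for $n\ge m$, and the earlier residuals are nonzero. So c) fails.
\end{proof}

\section{Dependence on the starting point}
Condition a) of Corollary~\ref{c:all} refers to a run of GMRES. We now replace it by a condition on $A$, for almost every starting point. It is classical that GMRES cannot stagnate before convergence when $A+A^T$ is definite \cite{EES}, and that it stagnates at once when $A$ is skew-symmetric. Particular stagnating problems are studied in \cite{ZOE}. We use the relation between stagnation and singularity of the projected matrix \cite{Br}, and treat breakdown as a polynomial condition on the starting vector, as Joubert \cite{Jo} did for the Lanczos method. Put
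\[
K_k(r)=[\,r,Ar,\ldots,A^{k-1}r\,],\qquad \Delta_k(r)=\det\big(K_k(r)^TAK_k(r)\big).
\]

\begin{proposition}\label{p:det}
Let $A$ be invertible and not skew-symmetric, with minimal polynomial $\mu$ of degree $d$. Then none of the polynomials $\Delta_1,\ldots,\Delta_d$ vanishes identically.
\end{proposition}

\begin{proof}
The vectors of grade $d$ form an open dense set, and $\Delta_1=Q$ is not the zero polynomial. Choose $v$ of grade $d$ with $Q(v)\ne0$, and let $V$ be the range of $K_d(v)$. For each monic real divisor $q$ of $\mu$, the subspace $U_q=V\cap\ker q(A)$ is invariant and has dimension $\deg q$. It is generated by the vector $(\mu/q)(A)v$, whose minimal polynomial is $q$.

Suppose that $\mu$ has a real divisor $q$ of degree $k$, and let $K=K_k(r)$ for a generator $r$ of $U_q$. Then $AK=KC$ with $C$ invertible, so $\Delta_k(r)=\det(K^TK)\det C\ne0$. Such a divisor exists for every $k\le d$ if $\mu$ has a real zero, and for every even $k\le d$ otherwise. It remains to treat the case where $\mu$ has no real zero and $k$ is odd, with $3\le k<d$.

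We claim that $Q$ does not vanish identically on some $U_q$ with $\deg q=k+1$. Suppose otherwise. All irreducible factors of $\mu$ are quadratic, so every divisor of degree four divides one of degree $k+1$. Hence $A$ is skew-symmetric on every $U_q$ with $\deg q=4$. Skew-symmetric operators are diagonalizable over $\mathbb C$, so $\mu$ has no repeated factor. Therefore $V$ is the direct sum of the planes $U_p$, with $p$ irreducible. The form $u^TAw+w^TAu$ vanishes on the sum of any two of these planes, and so on all of $V$. This contradicts $Q(v)\ne0$ and proves the claim.

Identify such a subspace $U_q$ isometrically with $\R^{k+1}$, and let $B$ be the matrix of $A$ on it. Then $B^{-1}$ is not skew-symmetric. Also $B^T$ is similar to $B$, so it has an open dense set of cyclic vectors. Choose a cyclic vector $w$ of $B^T$ with $w^TB^{-1}w\ne0$, and then $r\ne0$ with
\[
w^TB^jr=0,\qquad j=0,\ldots,k-1 .
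\]
Since $w$ is cyclic, $w^TB^kr\ne0$. The vectors $r,\ldots,B^{k-1}r$ are linearly independent: applying $w^TB^{k-i}$ to a relation $\sum_{j\le i}c_jB^jr=0$ with $i<k$ gives $c_i=0$. Thus they form a basis of $w^\perp$.

If $\Delta_k(r)=0$, there is a nonzero $u\in w^\perp$ such that $Bu$ is orthogonal to $w^\perp$. Then $Bu=\gamma w$ with $\gamma\ne0$, and $0=w^Tu=\gamma\,w^TB^{-1}w$. This contradicts the choice of $w$.
\end{proof}

\begin{theorem}\label{t:gen}
Let $A$ be invertible, with minimal polynomial of degree $d$.

\smallskip
(i) If $A$ is not skew-symmetric, then $\kappa=\eta=d$ and $g_\eta=0$ for all $r_0$ outside the zero set of a nonzero polynomial. For these $r_0$, the Anderson acceleration terminates for all nonzero parameters if $m\ge d$, and for no admissible sequence if $m<d$.

\smallskip
(ii) If $A$ is skew-symmetric and $r_0\ne0$, the method terminates for no $m$ and no admissible sequence.
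\end{theorem}

\begin{proof}
For (i), let $r_0$ lie outside the zero set of $\Delta_1\cdots\Delta_d$. Since $\Delta_d(r_0)\ne0$, we have $\nu=d$. Suppose that $\eta<d$. Then $g_\eta\ne0$ by Proposition~\ref{p:g}b). The vector $g_\eta=g_{\eta+1}$ lies in $\cK_{\eta+1}$ and is orthogonal to $A\cK_{\eta+1}$. Hence $\Delta_{\eta+1}(r_0)=0$, a contradiction. Thus $\eta\ge d$. Since $g_d=0$, we get $\kappa=\eta=d$, and Theorem~\ref{t:main} applies.

For (ii), $Q(r_0)=0$ gives $\eta=0$, $g_\eta=r_0$ and $\kappa=1$. This is case (ii) of Theorem~\ref{t:main}.
\end{proof}

\medskip
In particular, unless $A$ is skew-symmetric, the strict decrease of the GMRES residual norms required in \cite{WN,PE} holds for almost every starting point. The result extends to consistent singular systems.

\begin{corollary}
Let $A\ne0$ and let (\ref{sys}) be consistent. Let $B$ be the restriction of $A$ to its range, and $d$ the degree of the minimal polynomial of $B$.
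\begin{enumerate}
\item[a)] If $B$ is invertible and not skew-symmetric, and $m\ge d$, then the equivalent conditions of Corollary~\ref{c:all} hold for almost every $x_0$. Otherwise they fail for almost every $x_0$.
\item[b)] They hold for every $x_0$ if and only if $Q$ is definite on the range of $A$ and $m\ge d$.
\end{enumerate}
\end{corollary}

\begin{proof}
The map $x_0\mapsto r_0$ is an affine surjection onto the range of $A$, so preimages of null sets are null. All residuals lie in this range. If $B$ is invertible, a) is Theorem~\ref{t:gen} applied to $B$. If $B$ is singular, almost every $r_0$ lies outside the range of $B$, and then no $g_n$ vanishes.

For b), if $Q$ is definite on the range, then $Q(g_\eta)=0$ gives $g_\eta=0$, and so $\kappa=\nu\le d$. If $Q$ is not definite, some $r_0\neq0$ in the range has $Q(r_0)=0$, and then $g_\eta=r_0$. If $m<d$, condition a) of Corollary~\ref{c:all} fails for every $r_0$ of grade $d$, by Proposition~\ref{p:g}b).
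\end{proof}

\section{Anderson acceleration with a constant mixing parameter}
A constant sequence $\beta_n\equiv\beta\ne0$ need not be admissible, so it requires a separate argument. Let $m<\infty$ and $M=I+\beta A$, so that $r_{n+1}=Ms_n$. We assume that $M$ is invertible. Without this assumption a short history can terminate from every starting point, as an example in \cite{LZ} shows.

\begin{proposition}\label{p:const}
Let $M$ be invertible and $\nu>m$. If $Q(s_j)\ne0$ for all $j<n$, then the window at step $n$ is linearly independent. In particular $s_n\ne0$.
\end{proposition}

\begin{proof}
For $j<n$, put $y_j=s_j/\|s_j\|^2$. By (\ref{foot}) and (\ref{rec}),
\begin{equation}\label{y}
y_j^Tr_i=1\quad(\ell_j\le i\le j),\qquad y_j^Tr_{j+1}=1+\beta\,\frac{Q(s_j)}{\|s_j\|^2}\ne1 .
\end{equation}
If $n\le m$, this shows that $r_{j+1}\notin H_j$ for $j<n$, so the window is affinely independent. Moreover $H_n\subset r_0+A\cK_n$, and this set does not contain $0$ because $n<\nu$.

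If $n>m$, put $k=n-m-1$. The window is $Ms_k,\ldots,Ms_{k+m}$, so it suffices to show that $y_k,\ldots,y_{k+m}$ are linearly independent. Let $\sum_{j=k}^{k+m}c_jy_j=0$, and take the inner product with $r_{i+1}-r_i$, where $k\le i<k+m$. By (\ref{y}), the terms with $j>i$ vanish and the coefficient of $c_i$ is nonzero. Taking $i=k,k+1,\ldots$ in turn gives $c_k=\cdots=c_{k+m-1}=0$, and then $c_{k+m}=0$.
\end{proof}

\medskip
Call $A$ \emph{split} if $\R^N$ is the orthogonal sum of invariant subspaces $U_+$ and $U_-$, one of which may be trivial, such that $Q$ is positive definite on $U_+$ and negative definite on $U_-$. Invertible symmetric matrices are split. So are normal matrices without eigenvalues on the imaginary axis, and matrices with definite symmetric part. A split matrix is invertible and not skew-symmetric.

\begin{theorem}\label{t:const}
Let $\beta_n\equiv\beta\ne0$ and $1\le m<\infty$. Assume that either

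\smallskip
(i) $A$ is split and $I+\beta A$ is invertible, or

\smallskip
(ii) $A$ lies outside a certain null set of matrices, which depends only on $N$ and $\beta$.

\smallskip
\noindent Let $d$ be the degree of the minimal polynomial of $A$. If $m\ge d$, the method terminates for almost every $x_0$, with $r_{d+1}=0$. If $m<d$, then for almost every $x_0$ it does not terminate, and any $m+1$ consecutive residuals are linearly independent.
\end{theorem}

\begin{proof}
In case (ii) we include in the null set all matrices that are singular or skew-symmetric, or have $d<N$, or have $M$ singular. For $m\ge d$ the assertion then follows from Theorems~\ref{t:gen} and \ref{t:main}. Let $m<d$. By Proposition~\ref{p:const}, it suffices to show that for almost every $r_0$
\begin{equation}\label{non}
Q(s_n)\ne0\quad\mbox{for all }n .
\end{equation}

In case (i), fix $u\in U_+$ and $v\in U_-$ such that $u+v$ has grade $d$. For $\tau>0$ take $r_0=u+\sqrt\tau\,v$, which also has grade $d$. Let $\mathcal S$ be the set of functions $u(\tau)+\sqrt\tau\,v(\tau)$, where $u(\tau)$ and $v(\tau)$ are rational functions with values in $U_+$ and $U_-$. This set is closed under multiplication by $A$ and under linear combinations with rational coefficients. Inner products of its elements are rational functions of $\tau$.

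We prove by induction that, for all but finitely many $\tau>0$, the residuals $r_0,\ldots,r_n$ agree with elements of $\mathcal S$ and $Q(s_j)\ne0$ for $j<n$. This is clear for $n=0$. If it holds for $n$, the window is linearly independent by Proposition~\ref{p:const}. The normal equations for $s_n$ are therefore nonsingular, and they have rational coefficients. Hence $s_n=u_n(\tau)+\sqrt\tau\,v_n(\tau)$ is a nonzero element of $\mathcal S$, and
\[
Q(s_n)=Q(u_n(\tau))+\tau\,Q(v_n(\tau)).
\]
The right side is a rational function, and we examine it for \emph{negative} $\tau$. There both terms are nonnegative. If their sum vanished identically, then $u_n$ and $v_n$ would vanish at infinitely many points, and so identically. This contradicts $s_n\ne0$. Thus $Q(s_n)$ has finitely many zeros. Since $r_{n+1}=Ms_n$ belongs to $\mathcal S$, the induction is complete.

The set of $r_0$ violating (\ref{non}) is a countable union of semialgebraic sets. For almost every $(u,v)$, it contains $u+\sqrt\tau\,v$ for only countably many $\tau$. By Fubini's theorem there is a $\tau>0$ for which $u+\sqrt\tau\,v$ satisfies (\ref{non}) for almost every $(u,v)$. This proves case (i).

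In case (ii), fix a symmetric positive definite $A^\circ$ with distinct eigenvalues and with $I+\beta A^\circ$ invertible, and a vector $r^\circ$ of grade $N$. For this pair, Proposition~\ref{p:const} and induction show that all windows are linearly independent and that (\ref{non}) holds. For general $(A,r_0)$, solving the normal equations step by step expresses their determinants, and the numbers $Q(s_n)$, as rational functions of $(A,r_0)$. These expressions are valid as long as the determinants met so far are nonzero. All of them are defined and nonzero at $(A^\circ,r^\circ)$. Hence (\ref{non}) holds for almost every pair $(A,r_0)$. Fubini's theorem, and a union over $m<N$, give the required null set of matrices.
\end{proof}

\medskip
We have not proved the second assertion of Theorem~\ref{t:const} for every invertible $A$ with $I+\beta A$ invertible. For the matrices outside (i) and (ii), the lower bound $m\ge d$ is established here only for admissible parameters, in Theorem~\ref{t:gen}.

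\end{document}
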